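# Shrinking Horizon MPC with a Lower Hessian Condition Number: Thresholds for the Terminal Weight and the Horizon Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The terminal weights that lower the Hessian condition number in linear quadratic shrinking horizon Model Predictive Control (SH-MPC) are characterized, the terminal cost being a multiple $\omega$ of the Riccati cost. Each horizon has a threshold above which every reduction of $\omega$ lowers the condition number and below which none does. If the plant has a controllable mode on or outside the unit circle, the threshold is shown to be at most 1 for all sufficiently long horizons, and this constant is best possible. The eigenvector, multiplicity and input weight hypotheses of van Leeuwen and Kolmanovsky are not needed. If the largest controllable mode lies on the unit circle, the threshold converges to a value given by a horizon-independent linear matrix inequality. The number of steps that can be added to a long horizon in exchange for lowering a weight $\omega\ge1$ is also determined asymptotically.

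*Key words:* Model Predictive Control, Shrinking Horizon, Condition Number

## 1 Introduction

Shrinking horizon Model Predictive Control (SH-MPC) steers a system into a target set by a deadline, solving an Optimal Control Problem (OCP) over the remaining steps at each time instant. When the projected gradient method is used, the iteration bounds of [4] involve the contraction factor $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of the condensed Hessian.

Building on [5], van Leeuwen and Kolmanovsky [9] multiply the Riccati terminal cost by an adjustable weight $\omega$. Their main result ([9], Theorem 3) is that a lower $\omega$ gives a lower $\kappa$. It requires a scalar input weight, simple extreme eigenvalues, and an eigenvector inequality at each horizon. The effect of also lengthening the horizon is left open there. The Hessian spectrum is related to the frequency response in ([2], Chapter 11). Toeplitz bounds on $\kappa$ are given in [7,8] for stable or prestabilized plants with particular terminal matrices.

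This paper removes the three hypotheses of [9]. Theorem 1 identifies, at every horizon, the threshold above which lowering $\omega$ helps. Theorem 2, the main result, locates this threshold for long horizons. Unless all controllable modes are stable, every reduction within $[1,\infty)$ then helps, and we bound the gain from both sides. On the other hand, if no controllable mode lies outside the unit circle and the input matrix has full column rank, the conclusion of [9] is reversed for small weights and long horizons. Theorem 3 answers the horizon question for long horizons and initial weights at least 1.

Notation: We write $\|x\|_W^2=x^*Wx$, and we allow complex vectors in Rayleigh quotients. Norms of sequences and functions are $\ell^2$ and $L^2$ norms. The positive constants $c,C,T_0$, and those implied by $O(\cdot)$, depend only on $(A,B,Q,R)$ and may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$. The unit circle is $\mathbb T$, the mean over it is $\int_{\mathbb T}$, and $\hat w(z)=\sum_iw_iz^{-i}$.

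## 2 Preliminaries and the Condensed Hessian

The prediction model is
$$x_{i+1}=Ax_i+Bv_i,\qquad x_i\in\mathbb R^n,\ v_i\in\mathbb R^m. \tag{1}$$
Starting from the measured state, the OCP minimizes
$$\omega\|x_T\|_P^2+\sum_{i=0}^{T-1}l(x_i,v_i),\qquad l(x,u)=\|x\|_Q^2+\|u\|_R^2, \tag{2}$$
over $v=(v_0,\dots,v_{T-1})$ subject to input constraints. In the notation of [9], $T=N_k-k$ and $\omega=\omega_k$.

The condensed Hessian $H_T(\omega)$ is the matrix of the form (2) with $x_0=0$. It does not depend on the measured state, the constraints or the disturbances, so we set $x_0=0$ throughout. Then
$$H_T(\omega)=H_T(0)+\omega D_T,\qquad \|v\|_{D_T}^2=\|x_T\|_P^2. \tag{3}$$
For $\omega\ge0$, its smallest and largest eigenvalues are $\underline\lambda_T(\omega)$ and $\overline\lambda_T(\omega)$, and $\kappa_T=\overline\lambda_T/\underline\lambda_T$.

The following assumptions are in force in all statements.

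**Assumption 1.** $(A,B)$ is stabilizable and $B\neq0$.

**Assumption 2.** $Q\succ0$, $R\succ0$, and $P\succ0$ solves $P=Q+A^\top PA-K^\top\Sigma K$, where $\Sigma=R+B^\top PB$ and $K=\Sigma^{-1}B^\top PA$.

Hence $A_c=A-BK$ is Schur stable, and completing the square gives
$$l(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_\Sigma^2. \tag{4}$$

Trajectories from the origin stay in the reachable subspace. Restricting all data to it preserves $H_T$, the identity (4) and the stability of $A_c$. We therefore take $(A,B)$ to be controllable. We let $\varrho$ be the spectral radius of this restricted $A$, and $r=\lambda_{min}(R)$.

### 2.1 Regularity Properties

Let $\overline g_T$ and $\underline g_T$ be the right derivatives of $\log\overline\lambda_T$ and $\log\underline\lambda_T$. First order perturbation theory for symmetric matrices gives
$$\overline g_T(\omega)=\max_v\frac{\|v\|_{D_T}^2}{\overline\lambda_T(\omega)},\qquad \underline g_T(\omega)=\min_v\frac{\|v\|_{D_T}^2}{\underline\lambda_T(\omega)}, \tag{5}$$
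where $v$ ranges over the unit eigenvectors of the eigenvalue in the denominator.

**Lemma 1.** *The function $\overline\lambda_T$ is convex in $\omega$ and nondecreasing in $T$. The function $\underline\lambda_T$ is concave in $\omega$ and nonincreasing in $T$. Both are nondecreasing in $\omega$. If $\overline g_T(0)>0$, then*
$$\frac1{\omega+1/\overline g_T(0)}\le\overline g_T(\omega)\le\frac2{\omega+\overline\lambda_T(0)/\|D_T\|}. \tag{6}$$

**PROOF.** By (3), the two eigenvalues are a maximum and a minimum of nondecreasing affine functions of $\omega$. Prefixing a zero input shows that $H_T(\omega)$ is a principal submatrix of $H_{T+1}(\omega)$, which gives the monotonicity in $T$.

Convexity gives $\overline\lambda_T(\omega)\le\overline\lambda_T(0)+\omega\overline\lambda_T'(\omega)$ and $\overline\lambda_T'(\omega)\ge\overline\lambda_T'(0)$, and the first bound follows. The second follows from $\overline\lambda_T'\le\|D_T\|$ and $2\overline\lambda_T(\omega)\ge\overline\lambda_T(0)+\omega\|D_T\|$. ∎

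## 3 Adjustment of the Terminal Weight

Define the threshold
$$\omega_T^*=\inf\{\omega\ge0:\overline g_T(\omega)>\underline g_T(\omega)\}\in[0,\infty]$$
and the constant $g_0=\min\{\|Bu\|_P^2/r: Ru=ru,\ \|u\|=1\}$. The next result rests on the generalized convexity of the condition number, which is known [6]. We include the short argument.

**Theorem 1.** *The following hold for every $T\ge1$.*

*(i) $\kappa_T$ is nonincreasing on $[0,\omega_T^*)$ and strictly increasing on $[\omega_T^*,\infty)$. If $Tm>n$, then $\omega_T^*<\infty$.*

*(ii) If $\overline g_T(0)>g_0$, then $\omega_T^*=0$. If $\overline g_T(0)<g_0$, then $\omega_T^*>0$.*

*(iii) If $\omega<\omega'$ and $\kappa_T(\omega)>\kappa_T(\omega')$, then $\kappa_T$ is strictly decreasing on $[0,\omega]$.*

**PROOF.** Let $\omega_1<\omega_2<\omega_3$. The function $\overline\lambda_T-\kappa_T(\omega_2)\underline\lambda_T$ is convex, vanishes at $\omega_2$, and has the sign of $\kappa_T-\kappa_T(\omega_2)$. Therefore
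$$\begin{aligned}\kappa_T(\omega_1)<\kappa_T(\omega_2)&\implies\kappa_T(\omega_2)<\kappa_T(\omega_3),\\ \kappa_T(\omega_3)<\kappa_T(\omega_2)&\implies\kappa_T(\omega_2)<\kappa_T(\omega_1).\end{aligned} \tag{7}$$
Applying the second implication twice proves (iii).

Suppose $\overline g_T(\omega_1)>\underline g_T(\omega_1)$. The tangent lines of $\overline\lambda_T$ and $\underline\lambda_T$ at $\omega_1$ show that $\kappa_T(\omega_2)>\kappa_T(\omega_1)$ for all $\omega_2>\omega_1$. By (7), $\kappa_T$ is strictly increasing on $[\omega_1,\infty)$. Taking the infimum over such $\omega_1$ and using continuity extends this to $[\omega_T^*,\infty)$.

Below $\omega_T^*$, the continuous function $\log\kappa_T$ has a nonpositive right derivative, so it is nonincreasing. If $Tm>n$, then $D_T$ is singular and nonzero. Thus $\underline\lambda_T$ is bounded and $\kappa_T(\omega)\to\infty$ as $\omega\to\infty$. This proves (i).

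For (ii), note that $\|v\|^2_{H_T(0)}\ge r\|v\|^2$. Equality holds exactly when $Rv_i=rv_i$ for all $i$ and $Bv_i=0$ for $i\le T-2$, and then $x_T=Bv_{T-1}$. If $g_0>0$, these conditions force $v_i=0$ for $i\le T-2$. If $g_0=0$, a vector supported on the last block gives $x_T=0$. In both cases $\underline\lambda_T(0)=r$ and $\underline g_T(0)=g_0$, so (ii) follows from (i). ∎

**Remark 1.** The condition number conclusion of ([9], Theorem 3) is equivalent to $\omega_T^*=0$. Its hypothesis ([9], Assumption 7) includes $R=\chi I$ and
$$\lambda_{max}(B^\top PB)/\chi\le\|v\|^2_{D_T}/\|v\|^2_{H_T(\omega_0')},$$
where $v$ is a top eigenvector of $H_T(0)$ and $\omega_0'>0$ is the initial weight. The left side is positive and at least $g_0$, and the right side is then strictly less than $\overline g_T(0)$. Thus Theorem 1(ii) contains that result. The strict matrix and spectral inequalities also stated there hold in general only in non-strict form, since $D_T$ has rank at most $n$; see Section 5.

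## 4 Long Horizons

### 4.1 Frequency Domain Bounds

For $z\in\mathbb T$ not an eigenvalue of $A$, let $G(z)=(zI-A)^{-1}B$, and set
$$\Phi=R+G^*QG,\quad \sigma_-=\inf_z\lambda_{min}(\Phi(z)),\quad \sigma_+=\sup_z\lambda_{max}(\Phi(z)). \tag{8}$$
Define the critical weights
$$\begin{aligned}\omega_-&=\inf\{\omega\ge0:H_T(\omega)\succeq\sigma_-I\ \ \forall T\},\\ \omega_+&=\sup\{\omega\ge0:H_T(\omega)\preceq\sigma_+I\ \ \forall T\}.\end{aligned} \tag{9}$$
The quantities $\sigma_+$ and $\omega_+$ are used only when $\varrho<1$. We write $\underline\lambda_\infty$ and $\overline\lambda_\infty$ for the monotone limits as $T\to\infty$.

Part (i) below adapts the classical $T^{-2}$ estimate for Toeplitz matrices [3]. Part (iii) shows that weights above 1 have almost no effect on the smallest eigenvalue.

**Lemma 2.**

*(i) For $T\ge T_0$ and all $\omega\ge0$,*
$$\underline\lambda_T(\omega)\le\sigma_-+C/T^2,\quad\text{and if }\varrho<1,\quad\overline\lambda_T(\omega)\ge\sigma_+-C/T^2. \tag{10}$$

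*(ii) We have $\omega_-\le1$, and $\omega_->0$ if $B$ has full column rank. The function $\underline\lambda_\infty$ is strictly increasing on $[0,\omega_-]$ and equals $\sigma_-$ on $[\omega_-,\infty)$. If $\varrho<1$, then $1\le\omega_+<\infty$, and $\overline\lambda_\infty$ equals $\sigma_+$ on $[0,\omega_+]$ and is finite and strictly increasing on $[\omega_+,\infty)$.*

*(iii) For $T\ge T_0$,*
$$\underline g_T(\omega)\le\frac{C}{T^2(\omega-\omega_-)}\ \ (\omega>\omega_-),\qquad \underline g_T(\omega)\le\frac C{T^2\omega}\ \ (\omega\ge1). \tag{11}$$

**PROOF.** Let $L(z)=I-K(zI-A_c)^{-1}B$ and $\Psi_\sigma=\Sigma-\sigma L^*L$ on $\mathbb T$. Applying (4) to $x=(zI-A_c)^{-1}Be$ and $u=L(z)e$ gives the return difference identity $\Sigma=L^*\Phi L$ wherever $\Phi$ is defined. At those points $L$ is invertible and $\Psi_\sigma=L^*(\Phi-\sigma I)L$.

By continuity, $\Psi_{\sigma_-}\succeq0$ on all of $\mathbb T$. It is singular somewhere, since otherwise compactness would allow $\sigma_-$ to be increased. Likewise, if $\varrho<1$, then $\Psi_{\sigma_+}\preceq0$ and it is singular somewhere.

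For a finitely supported sequence $(w_i)_{i\ge0}$, apply $u_i=w_i-Kx_i$ to (1). Then $\hat u=L\hat w$. Summing (4) and using Parseval's identity gives
$$\sum_{i\ge0}l(x_i,u_i)=\|w\|_\Sigma^2,\qquad \|w\|_\Sigma^2-\sigma\|u\|^2=\int_{\mathbb T}\hat w^*\Psi_\sigma\hat w. \tag{12}$$
In particular, let $y$ be supported on $[0,T-n-1]$, and choose
$$\hat w=\det(I-z^{-1}A_c)\,\hat y,\quad\text{so that}\quad \hat x=z^{-1}\operatorname{adj}(I-z^{-1}A_c)B\hat y. \tag{13}$$
Then $x$ and $u$ vanish from time $T$ on. Hence $\|u\|^2_{H_T(\omega)}=\|w\|_\Sigma^2$ for every $\omega$.

*(i)* Let $\sigma$ be $\sigma_-$ or $\sigma_+$, and choose $z_0\in\mathbb T$ and $e\ne0$ with $\Psi_\sigma(z_0)e=0$. The smooth function $e^*\Psi_\sigma e$ has one sign and vanishes at $z_0$, so it is $O(|z-z_0|^2)$. In (13), take
$$y_i=z_0^i\sin\frac{\pi(i+1)}{T-n+1}\,e,\qquad 0\le i\le T-n-1.$$
The integral in (12) has absolute value at most
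$$C\sum_{i\in\mathbb Z}\|y_{i+1}-z_0y_i\|^2=O(\|y\|^2/T^2)=O(\|w\|_\Sigma^2/T^2).$$
The last step holds because the determinant in (13) has no zero on $\mathbb T$. The Rayleigh quotient of $u$ is therefore $\sigma+O(T^{-2})$, which proves (10).

*(ii)* Given $v$ of length $T$, let $w_i=v_i+Kx_i$ for $i<T$ and $w_i=0$ afterwards. Then $u$ extends $v$, and (4) gives $\|v\|^2_{H_T(1)}=\|w\|^2_\Sigma$. By (12),
$$\|v\|^2_{H_T(1)}-\sigma_-\|v\|^2\ge\int_{\mathbb T}\hat w^*\Psi_{\sigma_-}\hat w\ge0. \tag{14}$$
Thus $\omega_-\le1$. By (9) and (10), the concave nondecreasing function $\underline\lambda_\infty$ attains its maximum $\sigma_-$ exactly on $[\omega_-,\infty)$. It is therefore strictly increasing on $[0,\omega_-]$.

If $B$ has full column rank, then $\|G(z)u\|\ge\|Bu\|/(1+\|A\|)$ gives $\sigma_->r=\underline\lambda_T(0)$. Hence $\omega_->0$.

Now let $\varrho<1$ and extend $v$ by zeros. By (4), the cost from time $T$ on is at least $\|x_T\|_P^2$. It follows that
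$$\|v\|^2_{H_T(1)}\le\int_{\mathbb T}\hat v^*\Phi\hat v\le\sigma_+\|v\|^2.$$
So $\omega_+\ge1$ and $\overline\lambda_\infty(\omega)\le\max(1,\omega)\sigma_+$. Also $\omega_+<\infty$, because $\overline\lambda_1$ is unbounded. The remaining claims follow from (10) and convexity.

*(iii)* Concavity gives $\underline\lambda_T'(\omega)\le(\underline\lambda_T(\omega)-\underline\lambda_T(\omega_-))/(\omega-\omega_-)$. With (9) and (10), this proves the first bound. For the second, note that $\Psi_{\sigma_-}$ is the restriction to $\mathbb T$ of the rational matrix $\Sigma-\sigma_-L(1/z)^\top L(z)$. There are two cases.

Suppose its determinant vanishes identically. Then it has a nonzero null vector $\hat y$ that is polynomial in $z^{-1}$. For large $T$, (12) and (13) give an input whose Rayleigh quotient equals $\sigma_-$ for every $\omega$. Hence $\underline\lambda_T=\sigma_-$ and $\underline g_T=0$ on $[1,\infty)$.

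Otherwise, let $\varphi(z)=\prod_j(1-z/z_j)$, where the $z_j$ are the zeros of the determinant on $\mathbb T$, repeated by multiplicity. On $\mathbb T$ we have $\det\Psi_{\sigma_-}\ge c|\varphi|$. Since $\Psi_{\sigma_-}$ and $\varphi$ are bounded, this gives $\Psi_{\sigma_-}\succeq c|\varphi|^2I$. For $w$ as in (14), put
$$f(z)=\varphi(z)\sum_{j=0}^{T-1}w_{T-1-j}z^j.$$
The integral in (14) is at least $c\|f\|^2$. The Taylor coefficients of $1/\varphi$ grow at most polynomially, so $\|w_{T-1-j}\|\le C(1+j)^{1+\deg\varphi}\|f\|$. Since $x_T=\sum_jA_c^jBw_{T-1-j}$ and $A_c$ is Schur stable, we obtain $\|x_T\|\le C\|f\|$.

Consequently there is $\epsilon\in(0,1]$, independent of $T$ and $v$, such that
$$\|v\|^2_{H_T(1)}-\sigma_-\|v\|^2\ge\epsilon\|x_T\|_P^2.$$
Thus $\omega_-\le1-\epsilon$. For $\omega\ge1$ we then have $\omega-\omega_-\ge\epsilon\omega$, and the first bound implies the second. ∎

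The critical weights can be computed without forming a Hessian, by the storage function argument of Willems [10]. For symmetric $X\in\mathbb R^{n\times n}$, let
$$M(X,\sigma)=\begin{bmatrix}A^\top XA-X+Q&A^\top XB\\B^\top XA&B^\top XB+R-\sigma I\end{bmatrix}.$$

**Lemma 3.** *The weight $\omega_-$ is the least $\omega\ge0$ for which some $X\preceq\omega P$ satisfies $M(X,\sigma_-)\succeq0$. If $\varrho<1$, then $\omega_+$ is the greatest $\omega$ for which some $X\succeq\omega P$ satisfies $M(X,\sigma_+)\preceq0$.*

**PROOF.** Summing $M(X,\sigma_-)\succeq0$ along a trajectory and using $X\preceq\omega P$ gives $H_T(\omega)\succeq\sigma_-I$.

Conversely, suppose $H_T(\omega)\succeq\sigma_-I$ for all $T$. Inputs of all lengths form a vector space when padded with leading zeros. On it, the form $\|v\|^2_{H_T(\omega)}-\sigma_-\|v\|^2$ is positive semidefinite, and the map to the final state is linear and onto. The infimum of the form over inputs with final state $x$ is thus a squared quotient seminorm $x^\top Yx$, with $Y\succeq0$.

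Put $X=\omega P-Y$. Then $-x^\top Xx$ is the infimum of $\sum_i(l(x_i,v_i)-\sigma_-\|v_i\|^2)$ over trajectories from $0$ to $x$. Appending one step gives $M(X,\sigma_-)\succeq0$. Reversing the signs proves the second claim. ∎

### 4.2 Growth of the Largest Eigenvalue

Let $\varrho\ge1$, and let $d$ be the largest size of a Jordan block among the eigenvalues of modulus $\varrho$. Let $\mathcal Z$ be the set of $\zeta\in\mathbb T$ for which $\varrho\zeta$ has a block of size $d$. With $\Pi_\zeta$ the spectral projection at $\varrho\zeta$, set
$$B_\zeta=(\varrho\zeta)^{1-d}(A-\varrho\zeta I)^{d-1}\Pi_\zeta B.$$
Then $AB_\zeta=\varrho\zeta B_\zeta$, and $B_\zeta\ne0$ by controllability. The Jordan form gives
$$A^jB=\varrho^j\Big(\frac{j^{d-1}}{(d-1)!}\sum_{\zeta\in\mathcal Z}\zeta^jB_\zeta+\Delta_j\Big), \tag{15}$$
where $\Delta_j=O((1+j)^{d-2})$ if $d\ge2$, and $\Delta_j$ decays exponentially if $d=1$.

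For $\varrho=1$ we compare the Hessian with an integral operator, a technique used for Toeplitz norms in [1]. Given $f=(f_\zeta)_{\zeta\in\mathcal Z}$ with $f_\zeta\in L^2([0,1];\mathbb C^m)$, and $s\ge0$, define
$$\begin{gathered}y_\zeta(t)=B_\zeta\int_0^t\frac{(t-t')^{d-1}}{(d-1)!}f_\zeta(t')\,dt',\\ \mathcal K_sf=\Big((Q^{1/2}y_\zeta)_{\zeta},\ \sqrt s\,P^{1/2}\sum_\zeta y_\zeta(1)\Big),\qquad\Lambda(s)=\|\mathcal K_s\|^2.\end{gathered} \tag{16}$$
Both components of $\mathcal K_1$ are bounded and nonzero, so $\Lambda(s)\asymp1+s$.

**Lemma 4.** *Let $\varrho=1$ and $T\ge T_0$. Uniformly in $\omega\ge0$,*
$$\overline\lambda_T(\omega)=T^{2d}\Lambda(\omega/T)\,(1+O(1/T)). \tag{17}$$
*Moreover, $\Lambda(s)-\Lambda(0)\asymp s$, and*
$$c/T\le\overline g_T(0)\le\|D_T\|/\overline\lambda_T(0)\le C/T. \tag{18}$$

**PROOF.** Put $s=\omega/T$ and $I_i=[i/T,(i+1)/T]$.

*A sampling estimate.* Let $h=(h_\zeta)$ have finite Sobolev norm $\|h\|_{1,2}^2=\|h\|^2+\|h'\|^2$. Let $h_{\zeta,i}$ denote either the right endpoint values or the means of $h_\zeta$ on the intervals $I_i$. Then
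$$\frac1T\sum_{i=0}^{T-1}\Big\|\sum_\zeta\zeta^{i+1-T}h_{\zeta,i}\Big\|^2=\|h\|^2+O(\|h\|_{1,2}^2/T). \tag{19}$$
Indeed, $\|h_{\zeta,i}-h_\zeta(t)\|\le\int_{I_i}\|h_\zeta'\|$ on $I_i$, and each sequence $(h_{\zeta,i})_i$ has supremum and total variation $O(\|h\|_{1,2})$. The diagonal terms therefore give $\|h\|^2$ with the stated error. The cross terms are bounded by summation by parts, since $(\bar\zeta\zeta')^i$ has bounded partial sums for $\zeta\ne\zeta'$.

*Removal of lower order terms.* Let $\beta_j=\int_j^{j+1}t^{d-1}dt/(d-1)!$. Let $\tilde x$ be the response to $v$ when $A^jB$ is replaced by $\beta_j\sum_\zeta\zeta^jB_\zeta$. By (15), the norms of the differences between these coefficients sum to $O(T^{d-1})$ over $j<T$. Define
$$\Gamma v=(Q^{1/2}x_1,\dots,Q^{1/2}x_{T-1},\sqrt\omega P^{1/2}x_T),$$
so that $\overline\lambda_T(\omega)=\|\Gamma\|^2+O(1)$. Define $\tilde\Gamma$ in the same way from $\tilde x$. Write $\Gamma-\tilde\Gamma=E_1+E_2$, where $E_2$ is the terminal block row. Then:

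- $\|E_1\|=O(T^{d-1})$ by Young's convolution inequality.
- The norms of the block columns of $E_2$ sum to $O(\sqrt\omega\,T^{d-1})$.
- Each block column of $\tilde\Gamma$ has norm $O(T^{d-1}\sqrt{T+\omega})$, so $\|\tilde\Gamma\|=O(T^{d-1/2}\sqrt{T+\omega})$.

Hence $\|\tilde\Gamma E_1^*\|$, $\|\tilde\Gamma E_2^*\|$ and $\|E_1+E_2\|^2$ are all $O(T^{2d-2}(T+\omega))$. Expanding $\Gamma\Gamma^*$ gives
$$\overline\lambda_T(\omega)=\|\tilde\Gamma\|^2+O(T^{2d-1}(1+s)).$$

*Passage to the integral operator.* Define $f=\mathcal Fv$ by $f_\zeta=\sqrt T\zeta^{T-1-i}v_i$ on $I_i$, so that $\|f_\zeta\|=\|v\|$. Direct integration in (16) gives
$$\tilde x_j=T^{d-1/2}\sum_\zeta\zeta^{j-T}y_\zeta(j/T),$$
and $\|y\|_{1,2}=O(\|v\|)$. Apply (19) to the endpoint values of $Q^{1/2}y$, noting that its last summand contributes $O(\|v\|^2/T)$. This yields
$$\|\tilde\Gamma v\|^2=T^{2d}\big(\|\mathcal K_s\mathcal Fv\|^2+O(\|v\|^2/T)\big).$$

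Next, $\|\mathcal F^*h\|^2$ is exactly the left side of (19) with means. The adjoint $\mathcal K_s^*$ consists of a $d$-fold integration and $\sqrt s$ times a polynomial term. It therefore maps unit vectors to functions with $\|h\|_{1,2}^2=O(1+s)$. By (19),
$$\|\mathcal K_s\mathcal F\|^2=\|\mathcal F^*\mathcal K_s^*\|^2=\Lambda(s)+O((1+s)/T).$$
Since $\Lambda(s)\asymp1+s$, this proves (17).

*The derivative bounds.* By (15), $\|D_T\|=O(T^{2d-1})$. With (5) and (17), this gives the upper bounds in (18).

For the lower bound, (17) and $T^{2d}-(T-j)^{2d}\ge jT^{2d-1}$ allow us to fix $j$ such that, for all large $T$,
$$\overline\lambda_T(0)-\overline\lambda_{T-j}(0)\ge T^{2d-1}.$$
Let $v$ be a unit top eigenvector of $H_T(0)$. Its first $T-j$ stages cost at most $\overline\lambda_{T-j}(0)$, so its last $j$ stages cost at least $T^{2d-1}$. The inputs contribute at most $\|R\|$. Hence $\|x_i\|\ge cT^{d-1/2}$ for some $i\in[T-j,T-1]$.

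The component of $x_i$ in the stable spectral subspace of $A$ is $O(1)$, and $A$ is invertible on the complementary spectral subspace. Since $x_T=A^{T-i}x_i+O(1)$, we obtain $\|x_T\|\ge cT^{d-1/2}$ for large $T$. By (5), $\overline g_T(0)\ge c/T$.

Finally, convexity gives $\overline\lambda_T(sT)\ge(1+cs)\overline\lambda_T(0)$. Letting $T\to\infty$ yields $\Lambda(s)\ge(1+cs)\Lambda(0)$, while $\Lambda(s)\le\Lambda(0)+Cs$ follows from (16). ∎

For $\varrho>1$, let $\mathcal E$ be the sum of the ranges of the $B_\zeta$, and let $U$ be the restriction of $A/\varrho$ to $\mathcal E$. It is diagonalizable with eigenvalues in $\mathbb T$, so its positive and negative powers are bounded. On $\mathcal E$, define
$$\|\xi\|_Z^2=\sum_{j\ge1}\varrho^{-2j}\|U^{-j}\xi\|_Q^2.$$
Let $0<\eta_-\le\eta_+$ be the extreme values of $\|\xi\|_P^2/\|\xi\|_Z^2$ on $\mathcal E\setminus\{0\}$.

**Lemma 5.** *Let $\varrho>1$ and $T\ge T_0$. Then $\|D_T\|\asymp\overline\lambda_T(0)$, and for all $\omega\ge0$,*
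$$\overline\lambda_T(\omega)\asymp(1+\omega)T^{2d-2}\varrho^{2T},\qquad \eta_--\frac CT\le\overline g_T(0)\le\eta_++\frac CT. \tag{20}$$

**PROOF.** Let $\nu=T^{d-1}\varrho^{T-1}/(d-1)!$. By (15), for $0\le j<T$,
$$A^{T-1-j}B/\nu=\varrho^{-j}\Big(U^{T-1-j}\sum_\zeta B_\zeta+O((1+j)/T)\Big).$$
The formula also holds for $j\ge T$ if its left side is replaced by zero. For a unit vector $v$, put $\xi=\sum_{i<T}\varrho^{-i}U^{T-1-i}\sum_\zeta B_\zeta v_i$. With $x_i=0$ for $i\le0$, it follows that
$$x_{T-j}/\nu=\varrho^{-j}\big(U^{-j}\xi+O((1+j)/T)\big),\qquad j\ge0.$$
Since $\|\xi\|\le C$, we obtain
$$\|v\|^2_{H_T(0)}=\nu^2(\|\xi\|_Z^2+O(1/T)),\quad \|v\|^2_{D_T}=\nu^2(\|\xi\|_P^2+O(1/T)). \tag{21}$$

The $B_\zeta$ map into distinct eigenspaces, so their sum is nonzero. Some unit $v$ supported at $i=0$ therefore has $\|\xi\|\ge c$. Thus $\overline\lambda_T(0)\asymp\|D_T\|\asymp\nu^2$, which gives the first estimate in (20). By (21), every unit top eigenvector of $H_T(0)$ also has $\|\xi\|\ge c$. The second estimate now follows from (5) and (21). ∎

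### 4.3 Location of the Threshold

We can now give the main result. Let $\tau_T=T$ if $\varrho=1$, and $\tau_T=1$ if $\varrho>1$.

**Theorem 2.** *Under Assumptions 1 and 2, the following hold.*

*(i) If $\varrho\ge1$ and $T\ge T_0$, then $\omega_T^*\le\min\{1,\ \omega_-+C\tau_T/T^2\}$. For all $1\le\omega<\omega'$,*
$$1<\Big(\frac{\omega'+\tau_T}{\omega+\tau_T}\Big)^{c}\le\frac{\kappa_T(\omega')}{\kappa_T(\omega)}\le\Big(\frac{\omega'+\tau_T}{\omega+\tau_T}\Big)^{C}. \tag{22}$$

*(ii) Let $\varrho>1$. If $\eta_->g_0$, then $\omega_T^*=0$ for all large $T$. If $\eta_+<g_0$, then $\omega_T^*>0$ for all large $T$.*

*(iii) Let $\varrho=1$. As $T\to\infty$, we have $\omega_T^*\to\omega_-$, and $\kappa_T(\omega)/\kappa_T(1)\to\sigma_-/\underline\lambda_\infty(\omega)$ for each fixed $\omega\ge0$. For $T\ge T_0$, $\inf_\omega\kappa_T(\omega)\ge(1-C/T)\kappa_T(1)$.*

*(iv) Let $\varrho<1$. The limit $\kappa_\infty=\lim_T\kappa_T$ is strictly decreasing on $[0,\omega_-]$, equals $\sigma_+/\sigma_-$ on $[\omega_-,\omega_+]$, and is strictly increasing on $[\omega_+,\infty)$. The distance from $\omega_T^*$ to $[\omega_-,\omega_+]$ tends to zero. For $T\ge T_0$, $\inf_\omega\kappa_T(\omega)\ge(1-C/T^2)\kappa_T(1)$.*

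*(v) If $\varrho\le1$ and $0<\omega_1<\omega_-$, then $\kappa_T$ is strictly decreasing on $[0,\omega_1]$ for all large $T$. Such an $\omega_1$ exists whenever $B$ has full column rank.*

**PROOF.** *(i)* Lemmas 4 and 5 and the bounds (6) give $\overline g_T(\omega)\asymp1/(\omega+\tau_T)$ for all $\omega\ge0$. For $\omega\ge1$ we have $\omega+\tau_T\le2T\omega$, so (11) gives $\underline g_T(\omega)\le C/(T(\omega+\tau_T))$. For large $T$ it follows that
$$\overline g_T(\omega)-\underline g_T(\omega)\asymp\frac1{\omega+\tau_T},\qquad\omega\ge1.$$
Hence $\omega_T^*\le1$, and integration gives (22).

Next take $\omega=\omega_-+C_1\tau_T/T^2$, which is at most 2 for large $T$. At this weight, $\overline g_T\ge c/(3\tau_T)$, while (11) gives $\underline g_T\le C/(C_1\tau_T)$. A sufficiently large $C_1$ thus gives $\omega_T^*\le\omega$.

*(ii)* Combine (20) with Theorem 1(ii).

*(v)* If $\varrho=1$, then $T^{-2d}\kappa_T\to\Lambda(0)/\underline\lambda_\infty$ pointwise by Lemma 4. If $\varrho<1$, then $\kappa_T\to\sigma_+/\underline\lambda_\infty$ on $[0,\omega_-]$ by Lemma 2(ii). Both limits are strictly decreasing on $[0,\omega_-]$. Hence $\kappa_T(\omega_1)>\kappa_T(\omega_-)$ for large $T$, and Theorem 1(iii) applies. The last claim is part of Lemma 2(ii).

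*(iii)* Parts (i) and (v) give $\omega_T^*\to\omega_-$, and the pointwise limit just used gives the ratio. By Lemma 2,
$$\frac{\overline\lambda_T(0)}{\sigma_-+C/T^2}\le\inf_\omega\kappa_T(\omega)\le\kappa_T(1)\le\frac{\overline\lambda_T(1)}{\sigma_-}.$$
By Lemma 4, both $\inf_\omega\kappa_T(\omega)$ and $\kappa_T(1)$ are therefore of the form
$$\Lambda(0)\sigma_-^{-1}T^{2d}(1+O(1/T)). \tag{23}$$

*(iv)* The shape of $\kappa_\infty$ follows from Lemma 2(ii). Part (v) gives $\liminf\omega_T^*\ge\omega_-$. For $\omega>\omega_+$ and large $T$, we have $\kappa_T(\omega)>\kappa_T(\omega_+)$, so $\omega_T^*\le\omega$ by Theorem 1(i). The last bound follows from (10) and $\kappa_T(1)\le\sigma_+/\sigma_-$. ∎

By (v) and Remark 1, Assumption 7 of [9] fails at all long horizons when $\varrho\le1$ and $B$ has full column rank. By (iii) and (iv), the unscaled Riccati cost is asymptotically optimal among all weights when $\varrho\le1$.

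Since SH-MPC passes through many horizon lengths, the following uniform statement is useful.

**Corollary 1.** *There is a finite $\bar\omega$, independent of $T$, such that $\kappa_T(\omega)<\kappa_T(\omega')$ whenever $\bar\omega\le\omega<\omega'$ and $Tm>n$.*

**PROOF.** These thresholds $\omega_T^*$ are finite by Theorem 1(i), and their upper limit is finite by Theorem 2(i) and (iv). Take their supremum. ∎

### 4.4 Horizon Extension

By Lemma 1, a longer horizon never lowers the condition number at a fixed weight. We now start from a pair $(T,\omega')$ with $\omega'\ge1$ and ask how far the horizon can be extended if the weight is changed as well. For $\varrho\ge1$, define the real number $\hat T\ge T$ by
$$\begin{aligned}\hat T&=T\big(\Lambda(\omega'/T)/\Lambda(0)\big)^{1/(2d)}&&\text{if }\varrho=1,\\ \hat T^{d-1}\varrho^{\hat T}&=\sqrt{\omega'}\,T^{d-1}\varrho^T&&\text{if }\varrho>1.\end{aligned} \tag{24}$$

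**Theorem 3.** *Let $\omega'\ge1$.*

*(i) Let $\varrho\ge1$ and $T\ge T_0$. Put $\delta=C\hat T/T$ if $\varrho=1$, and $\delta=C$ if $\varrho>1$. Then*
$$\begin{aligned}\kappa_{T'}(1)&<\kappa_T(\omega')&&\text{if }T\le T'\le\hat T-\delta,\\ \inf_{\omega\ge0}\kappa_{T'}(\omega)&>\kappa_T(\omega')&&\text{if }T'\ge\hat T+\delta.\end{aligned}$$

*(ii) Let $\varrho<1$. If $\kappa_T(\omega')>\sigma_+/\sigma_-$, then $\kappa_{T'}(\omega)<\kappa_T(\omega')$ for every $T'$ and every $\omega\in[\omega_-,\omega_+]$. This case occurs for each fixed $\omega'>\omega_+$ and all large $T$. If $\kappa_T(\omega')<\sigma_+/\sigma_-$, then $\inf_\omega\kappa_{T'}(\omega)>\kappa_T(\omega')$ for all large $T'$.*

**PROOF.** *(i)* Let $T'\ge T$, and let $\theta$ denote either $\kappa_{T'}(1)/\kappa_T(\omega')$ or $\inf_\omega\kappa_{T'}(\omega)/\kappa_T(\omega')$.

Suppose $\varrho=1$. Lemma 2 gives $\underline\lambda_T(\omega')=\sigma_-+O(T^{-2})$. By (17) and (24),
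$$\kappa_T(\omega')=\Lambda(0)\sigma_-^{-1}\hat T^{2d}(1+O(1/T)).$$
With (23) at horizon $T'$, this gives $\theta=(T'/\hat T)^{2d}(1+O(1/T))$. Both claims follow by taking $C$, and then $T_0$, large enough.

Suppose $\varrho>1$. The smallest eigenvalues lie between $r$ and $\sigma_-+C$. By (20) and (24),
$$\theta\asymp(T'/\hat T)^{2d-2}\varrho^{2(T'-\hat T)}.$$
Both claims follow for a sufficiently large constant $\delta$.

*(ii)* By (9), $\kappa_{T'}\le\sigma_+/\sigma_-$ on $[\omega_-,\omega_+]$. The second claim follows from Theorem 2(iv), and the third from (10). ∎

Lowering the weight to 1 thus pays for the following extensions of a long horizon:

- any number of steps, if $\varrho<1$ and $\omega'>\omega_+$ is fixed;
- $\hat T-T+O(1)$ steps, where $\hat T-T\asymp\omega'$, if $\varrho=1$ and $\omega'\le T$;
- $\log\omega'/(2\log\varrho)+O(1)$ steps, if $\varrho>1$ and $d=1$.

In the last two cases, no other weight gains more than a bounded number of further steps.

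**Remark 2.** These results concern conditioning only. Whether a chosen pair $(T,\omega)$ steers the state into the terminal set must be checked separately. The constant $T_0$ is not made explicit; at a given horizon, Theorem 1 applies.

## 5 Examples

All examples are evaluated in closed form.

*The bound $\omega_T^*\le1$ is sharp.* Take $A=\mathrm{diag}(1,0)$, $B=R=I$ and $Q=\mathrm{diag}(4,1)$. Then $\sigma_-=2$ and $\underline\lambda_1(\omega)\le1+\omega$. Hence $\omega_-=1$, and $\omega_T^*\to1$ by Theorem 2(iii).

The bound can fail for stable plants. Take $n=1$, $A=0$, $B=[0\ \ 1]$, $Q=1$ and $R=\mathrm{diag}(\chi,1)$ with $\chi>2$. For $T\ge2$, the Hessian has eigenvalues $\chi$, $2$ and $1+\omega$, so $\omega_T^*=\chi-1>1$. Only one eigenvalue depends on $\omega$, which also illustrates the last point of Remark 1.

*Scalar plants.* Let $(A,B,Q,R,P)=(a,1,q,r,p)$, so that $g_0=p/r$. For $|a|>1$ we have $\eta_\pm=(a^2-1)p/q$. Theorem 2(ii) therefore separates $a^2>1+q/r$ from $1<a^2<1+q/r$.

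In the first case, $\omega_T^*=0$ holds for every $T\ge2$. To see this, alternate the signs of the inputs if necessary so that $a>0$. Then $H_T(0)$ has nonnegative entries and a nonnegative unit top eigenvector. With $\mu=\sum_{i<T}x_i^2>0$, summing $x_{i+1}^2\ge a^2x_i^2+v_i^2$ gives
$$x_T^2\ge1+(a^2-1)\mu>(r+q\mu)/r=\overline\lambda_T(0)/r.$$
Thus $\overline g_T(0)>g_0$. By contrast, the inequality in Remark 1 forces $\omega_0'p<r$. For $a=2$ and $q=r=\omega_0'=1$, we have $p=2+\sqrt5$, so that inequality fails at every horizon.

For the integrator $a=1$, we have $\sigma_-=r+q/4$ and $\det M(X,\sigma_-)=-(X-q/2)^2$. Lemma 3 gives $\omega_-=q/(2p)$. If $q=1$ and $r=0.0101$, then $p=1.01$, and
$$\omega_T^*\to50/101,\qquad\kappa_T(0)/\kappa_T(1)\to2601/101\approx25.8.$$
Lowering the weight too far can therefore worsen the conditioning substantially.

*Spacecraft spin stabilization.* Consider the example of [9], discretized with a zero-order hold. Here $A$ is a planar rotation through $0.095$ rad, $m=1$ and $Q=I$, so $\varrho=d=1$. The two vectors $B_\zeta$ are orthogonal, each with squared norm $\|B\|^2/2$. Diagonalizing $P$ in (16) and writing $p=\lambda_{max}(P)$ gives
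$$\Lambda(s)=\frac{\|B\|^2}2\sup_{y(0)=0}\frac{\int_0^1y^2+ps\,y(1)^2}{\int_0^1(y')^2}=\frac{\|B\|^2}{2\vartheta^2}.$$
The maximizer is $y(t)=\sin\vartheta t$, where $\vartheta\in(0,\pi/2]$ solves $\cot\vartheta=ps\vartheta$. Setting $s=\omega'/T$, we obtain for $1\le\omega'\le T$
$$\hat T=\frac{\pi T}{2\vartheta}=T+\lambda_{max}(P)\,\omega'+O(\omega'^2/T).$$
For this plant and all sufficiently long horizons, every reduction of the weight within $[1,\infty)$ lowers the condition number. Reductions below 1 give a relative gain of at most $O(1/T)$, and reductions near zero raise the condition number.

## References

[1] A. Böttcher and J. Virtanen. Norms of Toeplitz matrices with Fisher–Hartwig symbols. arXiv:math/0606016, 2006.

[2] G.C. Goodwin, M.M. Seron, and J.A. De Doná. *Constrained Control and Estimation: An Optimisation Approach*. Springer, 2005.

[3] M. Kac, W.L. Murdock, and G. Szegő. On the eigenvalues of certain Hermitian forms. *Journal of Rational Mechanics and Analysis*, 2:767–800, 1953.

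[4] J. Leung and I.V. Kolmanovsky. Time-distributed optimization for shrinking horizon MPC. *IFAC-PapersOnLine*, 56(2):9429–9435, 2023.

[5] D. Limon, T. Alamo, F. Salas, and E.F. Camacho. On the stability of constrained MPC without terminal constraint. *IEEE Transactions on Automatic Control*, 51(5):832–836, 2006.

[6] P. Maréchal and J.J. Ye. Optimizing condition numbers. *SIAM Journal on Optimization*, 20(2):935–947, 2009.

[7] I. McInerney, E.C. Kerrigan, and G.A. Constantinides. Bounding computational complexity under cost function scaling in predictive control. arXiv:1902.02221, 2019.

[8] I. McInerney, E.C. Kerrigan, and G.A. Constantinides. Horizon-independent preconditioner design for linear predictive control. *IEEE Transactions on Automatic Control*, 68(1):580–587, 2023.

[9] S. van Leeuwen and I. Kolmanovsky. Suboptimal shrinking horizon MPC with a lower Hessian condition number from adjustable terminal cost. arXiv:2512.03410, 2025.

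[10] J.C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. *IEEE Transactions on Automatic Control*, 16(6):621–634, 1971.
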